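# A SHARP LEARNING-RATE THRESHOLD FOR A NEARLY ABSORBING CLASS IN INNER PRODUCT SELF-ORGANIZING MAPS WITH HIGH-DIMENSIONAL UNIFORM INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoshino showed that, under inner product learning and certain sign conditions, an obtuse angle in a chain of node values can be lost only at distance two from the winning node. We ask whether learning ever makes all the angles obtuse. We take $N$ nodes, independent uniform initial values and inputs on the unit sphere of $\mathbb R^d$, and a learning rate $d^{-1/2+\varepsilon}\le\alpha\le d^{-\varepsilon}$. We let $d\to\infty$ with $\log N=d^{o(1)}$ and follow polynomially many updates. If $N\ge d^{5/4+\varepsilon}$, there is a sharp threshold at $\alpha^4d=32/3$, whatever the value of $N$. Below it all the angles become obtuse, and we determine the entrance time and the exponent of the exit time. Above it they do not, and we determine the exponent of the number of nonobtuse nodes. If $N=d^{\nu+o(1)}$ with $0<\nu\le5/4$, the threshold is at $\alpha=N^{1/5}d^{-1/2+o(1)}$.

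2020 *Mathematics Subject Classification.* 68T05, 60J20, 60G70.
*Key words and phrases.* Self-organizing maps, inner product learning, nearly absorbing state, sharp threshold.

## 1. A high-dimensional model of self-organizing maps with inner product learning

Kohonen's self-organizing map [8] adapts an array of vectors to a stream of inputs so that neighboring nodes acquire similar values. For the inner product version, Hoshino [7] found a geometric condition which an update preserves at all but two nodes. He proposed it as a way to judge whether enough updates have been made. This raises a question which a one-step theorem cannot answer. Does learning bring the entire array into this condition, and if so, when and for how long?

We study the model of [7] with the following data.

(i) The *node set* is $I=\{1,\dots,N\}$, and $N_1(i)=\{j\in I\mid |j-i|\le1\}$.

(ii) A *model function* is a mapping $m$ from $I$ to the unit sphere $S^{d-1}\subset\mathbb R^d$.

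(iii) The initial values $m_0(1),\dots,m_0(N)$ and the *inputs* $x_0,x_1,\dots$ are independent and uniform on $S^{d-1}$.

(iv) The *winner* $J_t$ is the node maximizing $\langle m_t(j),x_t\rangle$, which is almost surely unique. For a rate $\alpha\in(0,1)$, the *learning process* is

$$
m_{t+1}(i)=\begin{cases}\dfrac{m_t(i)+\alpha x_t}{\|m_t(i)+\alpha x_t\|},& i\in N_1(J_t),\\[2mm] m_t(i),&\text{otherwise.}\end{cases}\tag{1.1}
$$

Hoshino's condition at a node $2\le i\le N-1$ is

$$
q_i:=\langle m(i-1)-m(i),\,m(i+1)-m(i)\rangle<0.\tag{1.2}
$$

Call $i$ a *defect* if $q_i\ge0$, and let $D_t$ be the number of defects of $m_t$. Suppose that $\langle m_t(i),m_t(i+2)\rangle\ge0$ for all $i$, and that $\langle m_t(i),x_t\rangle\ge0$ for $|i-J_t|\le2$. Then, by [7, Theorem 3.1], a new defect can appear only at $J_t\pm2$. In this sense the class of model functions without defects is *nearly absorbing*.

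Throughout, $d\to\infty$, and $N=N(d)$ and $\alpha=\alpha(d)$ satisfy, for some fixed $\varepsilon>0$,

$$
N\ge d^{\varepsilon},\qquad \log N=d^{o(1)},\qquad d^{-1/2+\varepsilon}\le\alpha\le d^{-\varepsilon}.\tag{A}
$$

In Section 2 we show that learning drives the angles at the nodes $3,\dots,N-2$ towards right angles. Condition (1.2) is therefore decided by lower order terms, which we compute. In Section 3 we deduce when the class is entered within polynomially many updates. The critical rate is $(32/(3d))^{1/4}$ for $N\ge d^{5/4+\varepsilon}$ (Theorem 3.2). For shorter arrays it is $N^{1/5}d^{-1/2+o(1)}$ (Theorem 3.3).

Earlier rigorous work mostly concerns learning by linear combinations. For scalar inputs the monotone states form an absorbing class, which is entered almost surely [2]. For planar inputs, Fort and Pagès [5] proved negative results on absorbing organized classes; see also the survey [3]. Sadeghi [12] proved convergence in distribution for multidimensional inputs, and Ritter and Schulten [9] analyzed fluctuations about a state assumed to be organized. Nearly absorbing classes appear in [6, 7]. To our knowledge, no entrance time, exit time or defect count has been obtained for such a class.

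Describing high-dimensional online learning through inner products, with a competition between terms of order $\alpha$ and $\alpha^2$, is an idea found in Saad and Solla [11]. A rigorous theory for a fixed number of statistics is given in [1]. Here the number of inner products grows, and we need their extremes. The exponent $(1-\rho)/(1+\rho)$ in the proof of Lemma 2.1 is the one found by Rootzén [10] for extremes of normal sequences. The location of a maximum is known to be nonuniform in general, even for stationary processes [13].

**Example 1.** Let $N=d^2$. By Theorem 3.2, the following hold with probability tending to one. If $\alpha=\sqrt2\,d^{-1/4}$, the defects disappear after $(1+o(1))\,d^{5/2}(\log d)/24$ updates and return after $d^{35/6+o(1)}$ updates. If $\alpha=2d^{-1/4}$, their number falls to $N^{1/3+o(1)}$ and stays there for any polynomial number of updates. □

## 2. Local behavior of winners and inner products

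Put
$$
L=\log N,\qquad b=\sqrt{2L},\qquad \tau=\frac{b}{\alpha\sqrt d},\qquad \Delta=N^{-0.11}+\tau+\alpha L .
$$
The letter $c$ denotes a positive constant depending only on $\varepsilon$, which may decrease from line to line. By (A), we have $\log d=O(L)$ and $\Delta=O(d^{-0.11\varepsilon})$, and every power of $L$ is $d^{o(1)}$. All $O$ and $o$ bounds are deterministic and uniform in the nodes, times and model functions concerned.

A quantity is *negligible* if it is $O(N^{-K})$ for every $K$. An event holds *with overwhelming probability* if its complement has negligible probability. We write $\bar\Phi$ for the standard normal upper tail.

For a model function $m$, let $G_{ik}=\langle m(i),m(k)\rangle$. Define
$$
\lambda_{ik}=\frac{|N_1(i)|+|N_1(k)|}{2},\qquad
\Gamma_{ik}=\frac{|N_1(i)\cap N_1(k)|}{\lambda_{ik}},\qquad
w_{ik}=2^{-|i-k|}+\tau .
$$
Thus $\Gamma_{ik}$ equals $1,\frac23,\frac13$ for $|i-k|=0,1,2$ and vanishes for $|i-k|\geq3$. The only exceptions are $\Gamma_{12}=\frac45$, $\Gamma_{13}=\frac25$ and their symmetric counterparts. We call $m$ *regular* if
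$$
|G_{ik}|\le\Gamma_{ik}+w_{ik}/L^2\qquad\text{for all } i,k.
$$
In that case $G_{ik}=O(w_{ik})$.

**Lemma 2.1.** *Assume (A). Let $m$ be regular, let $x$ be uniform on $S^{d-1}$ with winner $J$, and put $p_j=\mathbb P(J=j)$. Then*
$$
Np_j=1+O(\Delta),\tag{2.1}
$$
$$
N\,\mathbb E[\langle m(k),x\rangle;\,J=j]=\frac b{\sqrt d}\Big((1+o(1))G_{jk}+O(d^{-c})\Big).\tag{2.2}
$$
*Suppose also that $G_{j,j+1}=\frac23+O(d^{-c})$ for $2\le j\le N-2$. Then, for $3\le i\le N-2$,*
$$
N(p_{i-2}-p_{i-1}-p_{i+1}+p_{i+2})=Y_i+O(\tau/L),\tag{2.3}
$$
*where*
$$
\begin{gathered}
Y_i\le N^{-1/5+o(1)},\qquad Y_3\ge N^{-1/5-o(1)},\\
Y_i=O(N^{-1/5}d^{-c})\quad\text{for }5\le i\le N-4.
\end{gathered}\tag{2.4}
$$

*Proof.* Write $x=g/\|g\|$ with $g$ standard Gaussian. Put $Z_l=\langle m(l),g\rangle$ and $M=\max_lZ_l$. Let $h=\lceil\log_2(1/\tau)\rceil$ and $\delta=2\tau/L^2$. For large $d$ we have $3\le h=O(L)$, and $|G_{ik}|\le\delta$ whenever $|i-k|\ge h$.

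(i) *Two tail estimates.* For each fixed $\theta\in(0,1)$,
$$
\mathbb P\Big(\max_{l\notin N_1(j)}Z_l<\theta b\Big)\quad\text{is negligible.}\tag{2.5}
$$
To see this, choose $n\ge N/h-4$ nodes outside $N_1(j)$ at mutual distances at least $h$. Slepian's inequality [14] states that increasing the correlations of standard normal variables increases the probability that they all lie below a given level. So the probability in (2.5) is at most
$$
\mathbb P\Big(\sqrt\delta\,\zeta_0+\sqrt{1-\delta}\max_{1\le l\le n}\zeta_l<\theta b\Big),
$$
where the $\zeta_l$ are independent standard normal. For $\theta<\theta'<1$ and large $d$, this is at most
$$
\exp(-n\bar\Phi(\theta'b))+\bar\Phi\big((\theta'-\theta)b/(2\sqrt\delta)\big),
$$
which is negligible.

Next, let $(\zeta,\zeta')$ be a standard normal pair with correlation at most $\rho$. The Gaussian tail bound for $\zeta+\zeta'$ gives
$$
\mathbb P(\zeta\ge\theta b,\ \zeta'\ge\theta b)\le N^{-2\theta^2/(1+\rho)}.\tag{2.6}
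$$

(ii) *Resampling.* Fix $j\ne k$. Obtain $g'$ from $g$ by replacing its component in the plane spanned by $m(j),m(k)$ with an independent copy. Define $Z'_l$ and $M'$ from $g'$. Then $M'$ has the law of $M$ and is independent of $(Z_j,Z_k)$. In particular, $p_*=\mathbb P(Z_j>M')$ does not depend on $j$ or $k$. Let
$$
H_j=\{Z_j>Z_l\text{ for all }l\notin N_1(j)\}.
$$
We claim that
$$
N\,\mathbb P\big(H_j\,\triangle\,\{Z_j>M'\}\big)=O(\tau/L+N^{-2/5}).\tag{2.7}
$$

Let $W$ be the set of the $O(L)$ nodes at distance less than $h$ from $j$ or $k$, and take $\theta=0.995$. Nonadjacent nodes have correlation at most $\frac25+o(1)$. By (2.5), (2.6) and Gaussian tail bounds, the following hold outside an event of probability $O(N^{-7/5})$:

- the components of $g$ and $g'$ in the plane have length at most $2b$;
- $\theta b\le M'\le2b$ and $\max_{l\notin N_1(j)}Z_l\ge\theta b$;
- if $Z_j\ge\theta b$, then $Z_l<\theta b$ for $l\in W\setminus N_1(j)$, and $Z'_l<\theta b$ for $l\in W$.

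Since $|G_{jk}|\le\frac45+o(1)$, the projection of $m(l)$ onto the plane has length $O(\delta)$ for $l\notin W$. For these $l$ we get $|Z_l-Z'_l|\le u$, with a deterministic $u=O(\delta b)$. Hence, outside the exceptional event,
$$
\{Z_j>M'+u\}\subset H_j\subset\{Z_j>M'-u\}.
$$
For $\theta b\le y\le2b$ we have $\bar\Phi(y-u)-\bar\Phi(y+u)=O(bu)\bar\Phi(y)$, and $bu=O(\tau/L)$. The symmetric difference in (2.7) therefore has probability $O(p_*\tau/L+N^{-7/5})$. At most two of the events $H_j$ can occur together, so summing over $j$ gives $p_*=O(1/N)$. This proves (2.7).

(iii) *Winning probabilities.* Let $\Psi(\rho)=N\,\mathbb P(\zeta'>\zeta>M)$, where $(\zeta,\zeta')$ is a standard normal pair with correlation $\rho$, independent of $M$. Put $\Psi_j=\Psi(G_{j,j+1})$ and $\Psi_0=\Psi_N=0$.

Node $j$ wins when $H_j$ occurs and neither neighbor exceeds $Z_j$. By (2.5) and (2.6), the probability that $H_j$ occurs and both neighbors exceed $Z_j$ is $O(N^{-7/5})$. Applying (2.7) with $k=j\pm1$ gives
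$$
Np_j=Np_*-\Psi_{j-1}-\Psi_j+O(\tau/L+N^{-2/5}).\tag{2.8}
$$
Letting $\theta\uparrow1$ in (2.5) and (2.6), we find
$$
\Psi(\rho)\le N^{-(1-\rho)/(1+\rho)+o(1)}\qquad(|\rho|\le0.9).
$$
Thus $\Psi_j\le N^{-1/9+o(1)}$. Averaging (2.8) over $j$ gives $Np_*=1+O(\Delta)$, and (2.1) follows.

We have $\mathbb P(M\le b)\ge1-N\bar\Phi(b)\to1$. For $\rho=\frac23$, the density of $(\zeta,\zeta')$ on $[b,b+1]^2$ is $N^{-6/5+o(1)}$. Together with the upper bound, this shows that $\Psi(\frac23)=N^{-1/5+o(1)}$. Under the additional hypothesis, comparison of the densities on $[-2b,2b]^2$ yields
$$
\Psi_j=(1+O(Ld^{-c}))\Psi(\tfrac23)+O(N^{-3}),\qquad 2\le j\le N-2 .
$$
By (2.8), equation (2.3) holds with
$$
Y_i=\Psi_{i-1}+\Psi_i-\Psi_{i-3}-\Psi_{i+2}+O(N^{-2/5}).
$$
This gives (2.4).

(iv) *Conditional means.* Since $\mathbb E[Z_j;Z_j>b]\le1/N$, we have $\mathbb E[Z_j;J=j]\le bp_j+1/N$. By (2.5), the same expectation is at least $\theta bp_j$ minus a negligible quantity, for every $\theta<1$. It is therefore $(1+o(1))b/N$.

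For $k\ne j$, the centered normal variable $Z^\perp=Z_k-G_{jk}Z_j$ is independent of $\{Z_j>M'\}$. By (2.7), (2.8) and the inclusion $\{J=j\}\subset H_j$, this event differs from $\{J=j\}$ on a set of probability $O(d^{-c}/N)$. Truncating $Z^\perp$ at $\pm2b$ gives $\mathbb E[Z^\perp;J=j]=O(bd^{-c}/N)$. Finally, $\|g\|$ is independent of $x$ and has mean $(1+o(1))\sqrt d$. This proves (2.2). □

We now attach a clock to the learning process. Present $x_t$ at time $\sigma_t$, where $\sigma_0<\sigma_1<\cdots$ is an independent Poisson process of rate $N/\alpha^2$, and put $\sigma_{-1}=0$. For $\sigma_{t-1}\le s<\sigma_t$, let $G(s)$ and $q_i(s)$ be computed from $m_t$.

Using extra randomness, we also couple $J_t$ maximally with a uniform node $U_t$. Let $\mathcal F_t$ be generated by $m_0$ and by $x_r,U_r$ for $r<t$. The coupling satisfies
$$
\mathbb P(U_t=j\mid\mathcal F_t)=\frac1N,\qquad
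\mathbb P(U_t=J_t=j\mid\mathcal F_t)=\min\Big\{\frac1N,\ \mathbb P(J_t=j\mid\mathcal F_t)\Big\}.
$$
The $U_t$ are independent of each other and of the clock.

For an $\mathcal F_{t+1}$-measurable sequence $\xi_t$, put $\bar\xi(r)=N\,\mathbb E[\xi_t\mid\mathcal F_t]$ for $\sigma_{t-1}\le r<\sigma_t$. Given $\lambda\in[2,3]$ and a deterministic starting time $s_0$, write
$$
\mathcal S\xi(s)=\alpha^2\sum_{s_0<\sigma_t\le s}e^{-\lambda(s-\sigma_t)}\xi_t,\qquad
\mathcal If(s)=\int_{s_0}^se^{-\lambda(s-r)}f(r)\,dr .
$$
From now on, $K$ is an arbitrary fixed positive number.

**Lemma 2.2.** *Suppose $|\xi_t|\le u$ and $N\,\mathbb E[\xi_t^2\mid\mathcal F_t]\le v^2$ for deterministic $u,v$. With overwhelming probability, for all $s_0\le s\le N^K$,*
$$
\mathcal S\xi(s)=\mathcal I\bar\xi(s)+O(v\alpha L+u\alpha^2L^2).
$$

*Proof.* We use the following inequality [15, Lemma 2.1]. If a martingale starts at zero, has jumps bounded by $u'$, and has predictable quadratic variation at most $v'^2$, then its modulus ever exceeds $y$ with probability at most $2\exp(-y^2/(2v'^2+2u'y))$.

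Apply this to the increments of $\alpha^2\sum_{\sigma_t\le s}\xi_t-\int_0^s\bar\xi(r)\,dr$ on a unit interval. We may take $u'=u\alpha^2$ and $v'=v\alpha$. For $y=v\alpha L+u\alpha^2L^2$, the bound is at most $2e^{-L^2/4}$. Take a union bound over the unit intervals, integrate by parts on each, and sum the geometric weights. □

The next theorem describes all inner products to leading order.

**Theorem 2.3.** *Suppose the model (i)–(iv) satisfies (A). With overwhelming probability, at all times $0\le s\le N^K$ the model function is regular and*
$$
G_{ik}(s)=(1-e^{-\lambda_{ik}s})\Gamma_{ik}+O(\Delta w_{ik}+\tau d^{-c}),\qquad i\ne k.\tag{2.9}
$$

*Proof.* Consider one update from a regular $m$, with input $x$ and winner $J$. Let $a_i$ be the indicator of $J\in N_1(i)$, and put $y_i=\langle m(i),x\rangle$.

The spherical cap bound gives $\mathbb P(|y_i|>L/\sqrt d)\le2e^{-L^2/2}$. So, with overwhelming probability, all the $y_i$ occurring up to time $N^K$ are bounded in modulus by $L/\sqrt d=o(\alpha)$. The same holds for all $G_{ik}(0)$ with $i\ne k$. Replace $y_i$ by zero whenever it violates this bound. This changes the conditional means below only by negligible amounts.

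By (1.1), the updated inner product is
$$
G'_{ik}=\frac{G_{ik}+\alpha(a_iy_k+a_ky_i)+\alpha^2a_ia_k}
{\sqrt{1+a_i(2\alpha y_i+\alpha^2)}\,\sqrt{1+a_k(2\alpha y_k+\alpha^2)}} .
$$
Expanding the denominator gives $G'_{ik}-G_{ik}=\alpha^2(A_{ik}+B_{ik}+R_{ik})$, where
$$
\begin{aligned}
A_{ik}&=a_ia_k-\tfrac12(a_i+a_k)G_{ik},\\
B_{ik}&=\alpha^{-1}\big(a_i(y_k-G_{ik}y_i)+a_k(y_i-G_{ik}y_k)\big),\\
R_{ik}&=O\big((a_i+a_k)\alpha^2Lw_{ik}\big).
\end{aligned}
$$
Put $E_{ik}=G_{ik}-\Gamma_{ik}$ and $\lambda=\lambda_{ik}$. Equations (2.1) and (2.2) give
$$
\bar A_{ik}=-\lambda E_{ik}+O(\Delta w_{ik}),\qquad
\bar B_{ik}=\tau\big(F_{ik}+o(w_{ik})+O(d^{-c})\big),\tag{2.10}
$$
where
$$
F_{ik}=\Lambda_{ik}+\Lambda_{ki}-G_{ik}(\Lambda_{ii}+\Lambda_{kk}),\qquad
\Lambda_{ik}=\sum_{j\in N_1(i)}G_{jk}.\tag{2.11}
$$
Regularity implies $F_{ik}=O(w_{ik})$. The product rule for $e^{\lambda s}E_{ik}(s)$ gives
$$
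E_{ik}(s)=e^{-\lambda(s-s_0)}E_{ik}(s_0)+(\mathcal SA_{ik}+\lambda\mathcal IE_{ik})+\mathcal SB_{ik}+\mathcal SR_{ik}.\tag{2.12}
$$

Take $s_0=0$. We apply Lemma 2.2, setting each sequence to zero at steps whose model function is not regular. We may take $u,v=O(w_{ik})$ for $A_{ik}$, $u,v=O(\tau\sqrt L)$ for $B_{ik}$, and $u,v=O(1)$ for $a_i+a_k$. Up to and including the first time at which regularity fails, we obtain
$$
\begin{gathered}
\mathcal SA_{ik}+\lambda\mathcal IE_{ik}=O(\Delta w_{ik}),\\
\mathcal SB_{ik}=\mathcal I\bar B_{ik}+O(\tau d^{-c}),\qquad
\mathcal SR_{ik}=O(\alpha^2Lw_{ik}).
\end{gathered}\tag{2.13}
$$
Also $G_{ik}(0)=O(\tau d^{-c})$. This proves (2.9) for these times. The error in (2.9) is $o(w_{ik}/L^2)$, so (2.9) itself implies regularity. Hence regularity cannot fail by time $N^K$. □

For $3\le i\le N-2$ we have $1+\Gamma_{i-1,i+1}-\Gamma_{i-1,i}-\Gamma_{i,i+1}=0$, and all three pairs have $\lambda=3$. Therefore
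$$
q_i(s)=E_{i-1,i+1}-E_{i-1,i}-E_{i,i+1}=e^{-3s}+O(\Delta).\tag{2.14}
$$
The leading term tends to zero, so we must identify the error. Let $s_1=\frac{\varepsilon}{60}\log d$, which satisfies $\Delta e^{6s_1}\to0$. Define $\chi(\pm2)=1$, $\chi(\pm1)=-1$, and $\chi=0$ elsewhere. For $s\ge s_1$ and $3\le i\le N-2$, put
$$
X_i(s)=\sqrt{\tfrac32}\;\alpha\sum_{s_1<\sigma_t\le s}e^{-3(s-\sigma_t)}\chi(U_t-i).
$$

**Theorem 2.4.** *Suppose the model (i)–(iv) satisfies (A). With overwhelming probability, the following hold for all $s_1\le s\le N^K$. The nodes $2$ and $N-1$ are not defects. For $3\le i\le N-2$,*
$$
q_i(s)=(1+o(1))e^{-3s}-c_i\tau+\frac{\alpha}{\sqrt{54}}X_i(s)+Q_i(s)+o(\alpha+\tau).\tag{2.15}
$$
*Here $c_3=c_{N-2}=\frac{61}{135}$, all other $c_i$ equal $\frac49$, and the $Q_i(s)$ satisfy the bounds (2.4) in place of the $Y_i$.*

*Proof.* For $s\ge s_1$, Theorem 2.3 gives $E_{kl}(s)=O(d^{-c})$ for all $k,l$. In particular,
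$$
q_2=1+\tfrac25-\tfrac45-\tfrac23+o(1)=-\tfrac1{15}+o(1),
$$
and likewise for $q_{N-1}$.

Let $3\le i\le N-2$. Use (2.12) with $s_0=s_1$ and $\lambda=3$, and form the signed sum of the three pairs in (2.14). When applying Lemma 2.2, we now also set each sequence to zero at steps where the bound $E_{kl}=O(d^{-c})$ fails. We shall use repeatedly that
$$
\Delta e^{-3(s-s_1)}=o(e^{-3s}).\tag{2.16}
$$
By (2.14), the initial terms contribute $(1+o(1))e^{-3s}$. The terms $\mathcal SR$ contribute $o(\alpha)$. Three contributions remain.

(i) *The terms $B$.* Evaluate (2.11) at $G=\Gamma$. For $2\le k,l\le N-1$, the value of $\Lambda_{kl}$ is $\frac73,2,1$ for $|k-l|=0,1,2$. The exceptions are $\Lambda_{22}=\frac{37}{15}$, $\Lambda_{23}=\frac{31}{15}$ and their mirror images at the other end. Hence
$$
F_{i-1,i+1}-F_{i-1,i}-F_{i,i+1}=
\begin{cases}
\frac49-\frac89-\frac89=-\frac43,&4\le i\le N-3,\\[1mm]
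\frac25-\frac{13}{15}-\frac89=-\frac{61}{45},&i=3,\ N-2.
\end{cases}
$$
In both cases this is $-3c_i$. By (2.10), (2.13) and (2.16), the contribution is $-c_i\tau+o(\tau)+o(e^{-3s})$.

(ii) *The dependence of $A$ on $E$.* Write $A_{kl}=A^0_{kl}+\xi$, where
$$
A^0_{kl}=a_ka_l-\tfrac12(a_k+a_l)\Gamma_{kl},\qquad \xi=-\tfrac12(a_k+a_l)E_{kl}.
$$
Then $\bar\xi=-3E_{kl}+O(\Delta|E_{kl}|)$, and Lemma 2.2 applies with $u,v=O(d^{-c})$. Since $|E_{kl}(r)|\le e^{-3r}+O(\Delta)$,
$$
\mathcal S\xi+3\mathcal IE_{kl}=O(\Delta se^{-3s}+\Delta^2)+o(\alpha).
$$
The term $\Delta se^{-3s}$ is $o(e^{-3s})$ for $s\le\log d$, and it is $o(\alpha)$ afterwards. Moreover, $\Delta^2=O(N^{-0.22})+o(\alpha+\tau)$.

(iii) *The terms $A^0$.* The sum $A^0_{i-1,i+1}-A^0_{i-1,i}-A^0_{i,i+1}$ equals
$$
\begin{cases}
-\frac16+\frac13=\frac16,&J=i\pm2,\\[1mm]
-\frac16-\frac13+\frac13=-\frac16,&J=i\pm1,\\[1mm]
\frac23-\frac13-\frac13=0,&J=i,
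\end{cases}
$$
and it vanishes otherwise. It is thus $\chi(J-i)/6$. With $U_t$ in place of $J_t$, its contribution is exactly $\alpha X_i(s)/\sqrt{54}$.

For the difference $\xi_t=\chi(J_t-i)-\chi(U_t-i)$, the coupling and (2.1) allow $u=2$ and $v^2=O(\Delta)$. By (2.3), $\bar\xi=Y_i+O(\tau/L)$. Hence
$$
\tfrac16\mathcal S\xi=\tfrac16\mathcal IY_i+o(\alpha+\tau).
$$
Since $Y_i=O(\Delta)$, (2.16) allows us to add $\frac1{18}e^{-3(s-s_1)}Y_i(s_1)$ to $\frac16\mathcal IY_i$. The result is $\frac1{18}$ times a weighted average of values of $Y_i$. Define $Q_i(s)$ to be this quantity plus the $O(N^{-0.22})$ term from (ii). It satisfies (2.4), and adding the contributions gives (2.15). □

Note that $\chi$ is positive precisely at the two positions excluded in Hoshino's theorem. To leading order, updates at these positions cancel on average the improvement made by updates at distance one.

## 3. Entrance into the nearly absorbing class on the entire array

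We first record the behavior of the noise in (2.15).

**Lemma 3.1.** *Assume (A). The processes $X_i$ with $i$ in one residue class modulo $5$ are independent and identically distributed. For fixed $z>0$, uniformly in $s\ge2s_1$,*
$$
\sup_y|\mathbb P(X_i(s)>y)-\bar\Phi(y)|\to0,\qquad
\mathbb P(X_i(s)>b\sqrt z)=N^{-z+o(1)}.\tag{3.1}
$$
*Uniformly in $s\ge s_1$,*
$$
\mathbb P\Big(\sup_{s\le r\le s+1}|X_i(r)|>b\sqrt z\Big)\le N^{-z+o(1)}.\tag{3.2}
$$
*In particular, with overwhelming probability, $|X_i(s)|\le L$ for all $i$ and all $s_1\le s\le N^K$.*

*Proof.* The sets $\{\sigma_t\mid U_t=j\}$ are independent Poisson processes of rate $\alpha^{-2}$, and $X_i$ uses only $j=i\pm1,i\pm2$. This proves the first assertion. For $|\alpha u|\le1$, the exponential formula for Poisson processes gives
$$
\begin{aligned}
\log\mathbb Ee^{uX_i(s)}
&=\frac4{\alpha^2}\int_0^{s-s_1}\Big(\cosh\big(\sqrt{3/2}\,\alpha ue^{-3r}\big)-1\Big)dr\\
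&=\frac{u^2}2\big(1-e^{-6(s-s_1)}\big)\big(1+O(\alpha^2u^2)\big).
\end{aligned}
$$
Taking $u$ fixed proves the normal limit. Since $\alpha b\to0$, we also have $b^{-2}\log\mathbb Ee^{ubX_i(s)}\to u^2/2$ for each real $u$. By the Gärtner–Ellis theorem [4, Section 2.3], $X_i(s)/b$ satisfies a large deviation principle with speed $b^2$ and rate function $y^2/2$. This proves (3.1).

The process $e^{3r}X_i(r)$ is a martingale. On an interval of length at most $1/L$, apply Doob's inequality to its exponential, using the displayed formula at the right endpoint with $u=\pm b\sqrt z$. The probability that $|X_i|$ exceeds $b\sqrt z$ on this interval is at most
$$
2\exp\Big(-zb^2\big(e^{-3/L}-\tfrac12-o(1)\big)\Big)=N^{-z+o(1)}.
$$
Summing over $\lceil L\rceil$ intervals proves (3.2). The last assertion follows because $L/b\to\infty$. □

We can now state the main result. Put
$$
t_*=\frac{N}{6\alpha^2}\log(\alpha^2d),\qquad
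\beta=\sqrt{\frac{64\log N}{3\alpha^4d}},\qquad
T=\inf\{t\ge t_*\mid D_t>0\}.
$$

**Theorem 3.2.** *Suppose the model (i)–(iv) satisfies (A), that $N\ge d^{5/4+\varepsilon}$, and that $\alpha^4d\to\gamma\in[0,\infty]$. Put $\kappa=32/(3\gamma)$, and fix $K,\eta>0$. The following hold with probability tending to one.*

(a) *For all $t_*\le t\le N^K$, we have $|D_t/N-\bar\Phi(\beta)|\le\eta$.*

(b) *If $\gamma>32/3$, then $D_t>0$ for all $0\le t\le N^K$, and*
$$
N^{1-\kappa-\eta}\le D_t\le N^{1-\kappa+\eta}\qquad\text{for all }t_*\le t\le N^K.
$$

(c) *If $\gamma<32/3$, then $D_t\ge N-8$ for all $t\le(1-\eta)t_*$, while $D_{\lceil t_*\rceil}=0$. Moreover,*
$$
N^{\kappa-\eta}\le\alpha^2T\le N^{\kappa+\eta}\quad\text{if }\gamma>0,\qquad\quad T>N^K\quad\text{if }\gamma=0 .
$$

*Proof.* We may take $\eta$ small, and we apply the preceding results with a sufficiently large $K$. Call $5\le i\le N-4$ the *inner* nodes.

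The clock time corresponding to $t_*$ is $s_*=\frac16\log(\alpha^2d)$. It satisfies $s_*\ge20s_1$ and $e^{-3s_*}=\tau/b$. By Chebyshev's inequality, with probability tending to one, the states with $t\ge t_*$ occur after time $s_*-1$, and those with $t\le(1-\eta)t_*$ occur before time $(1-\eta)s_*+1$.

We have $\beta=\frac49\sqrt{54}\,\tau/\alpha$ and $\beta/b\to\sqrt\kappa$. Since $\alpha+\tau\ge2\sqrt{\alpha\tau}\ge d^{-1/4}$, the assumption on $N$ gives
$$
N^{-1/5+o(1)}=o(\alpha+\tau).\tag{3.3}
$$
For inner nodes and $s\ge s_*-1$, Theorem 2.4 therefore yields
$$
\frac{\sqrt{54}}\alpha\,q_i(s)=X_i(s)-\beta+o(1+\beta).\tag{3.4}
$$
Two one-sided extensions will be used. For inner nodes, (3.4) holds with "$\ge$" for all $s\ge s_1$, because the transient term is positive. For $s\ge s_*-1$, it holds with "$\le$" for all $3\le i\le N-2$, by (2.4) and $c_i\ge\frac49$. In addition, (2.14) shows that all inner nodes are defects for $s\le2s_1$.

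(i) *Counting defects.* For deterministic $s$ and $y$, let $C(s,y)$ be the number of inner nodes with $X_i(s)>y$. It is a sum of five binomial variables. By Bernstein's inequality, with overwhelming probability,
$$
|C(s,y)-\mathbb EC(s,y)|\le\tfrac\eta2\,\mathbb EC(s,y)+L^2.\tag{3.5}
$$
For each chosen $y$, this holds simultaneously at all times of a grid of mesh $N^{-K'}$ in $[2s_1,N^K]$. If $K'$ is large enough, then with probability tending to one all the first $N^K+1$ waiting times of the clock exceed $N^{-K'}$. Each $m_t$ with $t\le N^K$ then occurs at a grid time or before time $2s_1$.

By (3.4), for $s\ge s_*-1$ the number of inner defects lies between two counts $C(s,y)$ with $y=\beta\pm o(1+\beta)$. For such $y$ we have $\bar\Phi(y)=\bar\Phi(\beta)+o(1)$. Thus (3.1) and (3.5) prove (a).

Now let $\kappa<1$. For $s\ge2s_1$, every inner node with $X_i(s)>b\sqrt{\kappa+\eta/2}$ is a defect. If $\kappa>0$ and $s\ge s_*-1$, every inner defect satisfies $X_i(s)>b\sqrt{\kappa-\eta/2}$. Equations (3.1) and (3.5) prove (b); the upper bound is trivial when $\kappa=0$.

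(ii) *Entrance and persistence.* Let $\kappa>1$, so that $\alpha=O(\tau/b)$. For $s\le(1-\eta)s_*+1$,
$$
e^{-3s}\ge e^{-3}d^{\eta\varepsilon}\tau/b .
$$
At inner nodes this dominates the other terms of (2.15), which are $O(\tau+\alpha L)$. Hence all $N-8$ inner nodes are defects for $t\le(1-\eta)t_*$.

Fix $1<z'<z<\kappa$. A defect at a time $s\ge s_*-1$ requires $X_i(s)>b\sqrt z$ for some $3\le i\le N-2$. By (3.2), the probability that this occurs before time $N^{z'-1}$ is at most $N^{z'-z+o(1)}$, which tends to zero. By that time the clock has made $(1+o(1))\alpha^{-2}N^{z'}$ steps, with probability tending to one, and this number exceeds $\lceil t_*\rceil$. Since $z'\in(1,\kappa)$ is arbitrary, we obtain $D_{\lceil t_*\rceil}=0$ and both lower bounds on $T$.

(iii) *Exit.* Let $1<\kappa<\infty$. Consider the variables
$$
X_i(nL)-e^{-3L}X_i((n-1)L),\qquad 2\le n\le N^{\kappa-1+\eta/2},
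$$
for inner nodes $i$ divisible by $5$. There are $N^{\kappa+\eta/2+o(1)}$ of them. They are independent, and each has the law of $X_i(s_1+L)$. By (3.1), with probability tending to one, at least one exceeds $b\sqrt{\kappa+\eta/4}$.

The subtracted term is $O(LN^{-3})$, and $nL>s_*+1$. So (3.4) gives a defect after step $t_*$ and by clock time $LN^{\kappa-1+\eta/2}$. This proves $\alpha^2T\le N^{\kappa+\eta}$. □

The threshold does not involve $N$ because the factor $b=\sqrt{2\log N}$ enters twice. The winner is the best of $N$ nodes, which makes the drift $\tau$ proportional to $b$. The largest of the noise terms $X_i$ is also about $b$. Part (a) shows in addition that, if $\alpha^4d/\log N\to\infty$, asymptotically half of the nodes are defects.

For shorter arrays, the term $Q_3$ in (2.15) can no longer be ignored.

**Theorem 3.3.** *Suppose the model (i)–(iv) has $N=d^{\nu+o(1)}$ and $\alpha=d^{-\mu+o(1)}$, where $0<\nu\le\frac54$ and $0<\mu<\frac12$. Fix $K,\eta>0$. The following hold with probability tending to one.*

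(a) *If $\mu>\frac12-\frac\nu5$, then $D_t\ge N-8$ for all $t\le(1-\eta)t_*$, and $D_t=0$ for all $t_*\le t\le N^K$.*

(b) *If $\mu<\frac12-\frac\nu5$, then $D_t>0$ for all $0\le t\le N^K$.*

*Proof.* Condition (A) holds for some $\varepsilon$, and $\tau=d^{\mu-1/2+o(1)}$.

In case (a), we have $N^{-1/5+o(1)}=o(\tau)$, so (3.3) holds. Also $\mu>\frac14$, so $\alpha^4d\to0$. Step (ii) of the preceding proof used the assumption $N\ge d^{5/4+\varepsilon}$ only through (3.3). It therefore applies with $\kappa=\infty$.

In case (b), $\tau$ is smaller than $N^{-1/5}$ by a power of $d$. By (2.14), it suffices to consider $s\ge2s_1$.

(i) If $\mu>\nu/5$, then $\alpha L$ is also smaller than $N^{-1/5}$ by a power of $d$. Since $Q_3\ge N^{-1/5-o(1)}$ and $|X_3|\le L$, equation (2.15) shows that node $3$ is a defect throughout.

(ii) If $\mu\le\nu/5$, then $\alpha\ge N^{-1/5}d^{-o(1)}$. Hence $\tau=o(\alpha)$, and $Q_i=o(\alpha)$ at inner nodes. By (2.15), every inner node with $X_i(s)>1$ is a defect. By (3.1), (3.5) and the same grid argument, such nodes exist at every step up to $N^K$. □

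These results show when (1.2) can serve as a stopping rule for uniform inputs. Below the critical rate, waiting until it holds at every node takes $(1+o(1))t_*$ updates. Above the critical rate, the wait exceeds every fixed power of $N$, although by Theorem 2.3 all inner products are already within $o(1)$ of $\Gamma$ at step $t_*$. We have not decided whether the class is entered in the critical cases $\gamma=32/3$ and $\mu=\frac12-\frac\nu5$, and we have not treated rates outside (A) or nonuniform inputs.
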